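# On What Can Be Learned Privately on a Trust Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy one can learn exactly what statistical queries can learn, whereas a trusted curator can also learn parities. Trust graphs interpolate between these models: each party relies on its neighbours, and everyone else may collude against it. Statistical queries can be answered on any trust graph, but it has been open whether overlapping trust allows more. We show that, for a known marginal distribution, every private protocol on an $n$-vertex trust graph of maximum degree $\Delta$ can be simulated by $\mathrm{poly}(n)\,2^{O(\Delta^2\log^2\Delta)}$ statistical queries, regardless of its rounds, communication and computation. A factor $2^{\Omega(\Delta^2)}$ is necessary. In particular, parities on $d$ bits require $2^{\Omega(d)}$ parties on every graph of degree at most $c\sqrt d/\log d$, while $O(d)$ parties suffice on a graph of degree $O(\sqrt d)$.

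## 1 Introduction

What can be learned under differential privacy (DP; Dwork et al., 2006) depends on who is trusted. Kasiviswanathan et al. (2011) settled the two extremes. A trusted curator can learn any class of $2^d$ concepts from $O(d)$ examples. With no trust, which is the local model (LDP), learning is equivalent to learning from statistical queries (SQ; Kearns, 1998), and parities on $d$ bits require $2^{\Omega(d)}$ examples.

Trust graph DP (TGDP; Ghazi et al., 2024) covers the ground in between. The parties are the vertices of a graph, and the data of each party must be protected against the coalition of all its non-neighbours. Ghazi et al. give protocols for summation and obtain learning algorithms from them by answering statistical queries. This leaves the converse open: *when can a trust graph learn something that statistical queries cannot?*

The answer is not apparent even for bounded degree. Neighbourhoods overlap, so secret shares can travel through the entire graph, and a connected graph does not split into small independent curators. To our knowledge, no converse was known for i.i.d. data even on a cycle.

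Our approach resembles the analysis of local steps under secure aggregation by Heikkilä (2025). That analysis charges privacy to a virtual release that is larger than the real one. It then interchanges the operations of different clients, so that the accounting follows an order in which the algorithm was never run. We apply two analogous devices to lower bounds. The operations that we interchange are Markov kernels, each of which replaces one party's data and repairs the messages inside its neighbourhood.

**Our Contribution**

- We prove that a TGDP protocol distinguishes two data distributions no better than a single randomly drawn statistical query does, up to a factor $n\,2^{O(\Delta^2\log^2\Delta)}$ (Theorem 4.7). For a known marginal, this gives an SQ simulation of every protocol (Theorem 4.8). The equivalence between LDP and SQ therefore extends to all trust graphs of degree $O(\sqrt{\log n}/\log\log n)$.
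- We show that the exponent $\Delta^2$ is optimal up to the logarithmic factors. The number of parties needed for parities, or for selection among $2^d$ candidates, drops from exponential to linear at degree $\tilde\Theta(\sqrt d)$ (Corollary 5.1 and Proposition 5.2).
- For an individual graph $G$, we bound the largest learnable parity dimension in terms of the clique and chromatic numbers of $G^2$ (Proposition 5.2 and Theorem 5.3). On trees and planar graphs the bounds agree up to a factor $O(\log n)$.

## 2 Related Work

The closest work is by Ghazi et al. (2024), who introduced the model. Their lower bound concerns summation on worst-case inputs. It picks parties with disjoint neighbourhoods, fixes all other inputs, and obtains an LDP protocol. This reduction is unavailable in learning, where the other parties also hold informative examples. Our question is also different from determining the optimal error for summation, which concerns factors polynomial in $n$.

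For the graph without edges, the equivalence with SQ is due to Kasiviswanathan et al. (2011). Lower bounds for fully interactive local protocols were given by Duchi & Rogers (2019), building on Braverman et al. (2016). These proofs use the fact that the parties are independent given the transcript, which fails once the parties can exchange secrets. Exponential lower bounds for parities or selection are also known in the robust shuffle and pan-private models (Cheu & Ullman, 2021) and for restricted multi-server protocols (Cheu & Yan, 2023). Beimel et al. (2020) show that combining a small curator with local randomisers can achieve more than either alone.

Several of our tools are borrowed. Paying a factor $2^k$ to guess $k$ labels is the method of Blum et al. (2003). Turning distinguishing queries into an SQ algorithm follows Feldman (2017) and the boosting argument of Trevisan et al. (2009). Dependency sets in an ordered graph are familiar from local algorithms (Nguyen & Onak, 2008). Expanding a few examples into many pairwise independent ones is due to Goldreich & Levin (1989). Our matching protocol is a direct application of Hirt & Maurer (2000). The main new steps are Lemmas 4.4 and 4.5. Our argument has parallels with Heikkilä (2025), but uses none of its theorems.

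## 3 Background

We write $Ph$ for the expectation of $h$ under $P$, and $\mathrm{TV}$ for total variation distance.

### 3.1 Trust Model

Let $G=(V,E)$ have $n$ vertices and maximum degree $\Delta\ge1$. Party $v\in V$ holds one example $z_v$ from a finite set $\mathcal Z$, and trusts its closed neighbourhood $S_v$. An analyst, called party $0$, holds no data and belongs to no $S_v$.

Every pair of parties has a private channel, whether or not they are adjacent. A protocol has an arbitrary finite number of rounds and countable message sets. Each message is a randomised function of the sender's example and of the messages it has already sent or received. The output is the analyst's last message. The view of a set of parties consists of their examples and all the messages they send or receive.

**Definition 3.1** (Ghazi et al., 2024). A protocol is $(\varepsilon,\delta)$-TGDP if the following holds for every $v\in V$. The view $W$ of $(V\cup\{0\})\setminus S_v$ satisfies
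$$\mathbb P(W\in \mathcal E\mid z)\le e^\varepsilon\,\mathbb P(W\in \mathcal E\mid z')+\delta$$
for all events $\mathcal E$ and all $z,z'\in\mathcal Z^V$ that differ only at $v$.

We write $\Pi(P)$ for the law of the output when the examples are i.i.d. from $P$.

The relevant graph for us is the square $H=G^2$, in which distinct $u,v$ are adjacent if $S_u\cap S_v\ne\varnothing$. Let $N(v)$ be the set of neighbours of $v$ in $H$. Let $D$, $\omega$ and $\chi$ be the maximum degree, clique number and chromatic number of $H$. Since each $S_v$ is a clique of $H$,
$$\Delta+1\le\omega\le\chi\le D+1\le\Delta^2+1 .$$

### 3.2 Statistical Queries

A statistical query to $P$ is a function $h:\mathcal Z\to[0,1]$. An oracle with tolerance $\tau$ may return any number within $\tau$ of $Ph$.

In learning with a known marginal, $\mathcal Z=\mathcal X\times\{\pm1\}$, and the learner knows the law $\mathcal D$ of $x$. For $f:\mathcal X\to[-1,1]$, let $P_f$ be the law of $(x,y)$ with $x\sim\mathcal D$ and $\mathbb E[y\mid x]=f(x)$. The unknown $f$ is arbitrary, so both realisable and agnostic learning are covered. Note that $P_f\le2P_0$ pointwise, where $P_0$ has uniform labels.

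### 3.3 Problem with the Standard Hybrid Argument

To compare $\Pi(P)$ with $\Pi(Q)$, one would like to switch the parties from $Q$ to $P$ one at a time. By privacy, switching $v$ changes the view of its adversary only as much as one statistical query changes. However, that query depends on messages that may encode the examples of all the parties switched earlier. With $d$ such examples it can already be tailored to an unknown parity. We need to show that only a few earlier examples can steer the query.

## 4 Accounting for a Protocol by Local Terms

We first bound the effect of switching all the parties by a sum of terms, each involving at most $D+1$ switched parties. This part holds for any protocol. Privacy enters only in Lemma 4.6.

**Assumption 4.1.** We fix a protocol and distributions $P_v,Q_v$ on $\mathcal Z$ for each $v\in V$. The *state* $\sigma$ of an execution consists of all examples and all messages. For $U\subseteq V$, $\mu_U$ is the law of the state when the examples are independent, with $z_v\sim P_v$ for $v\in U$ and $z_v\sim Q_v$ otherwise.

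Multiplying the conditional probabilities of the successive messages shows that the probability of the messages given $z$ is a product $\prod_{a\in V\cup\{0\}}\varphi_a$. The factor $\varphi_a$ depends only on the example of $a$ and the messages to or from $a$. For $v\in V$, we single out three parts of the state:

- $Y_v$ consists of $z_v$ and the messages with both endpoints in $S_v$.
- $W_v$ is the rest of the state. It is the view of the adversary of $v$, enlarged by all examples other than $z_v$.
- $T_v$ is the part of $W_v$ consisting of the examples in $S_v\setminus\{v\}$ and the messages with exactly one endpoint in $S_v$.

Let $F_v(z_v;T_v)$ be the sum of $\prod_{a\in S_v}\varphi_a$ over the messages inside $S_v$. We abbreviate $P_vF_v=\sum_zP_v(z)F_v(z;T_v)$, and likewise $Q_vF_v$. For $v\notin U$,
$$\mu_U(W_v)=w(W_v)\,Q_vF_v,\qquad \mu_{U\cup\{v\}}(W_v)=w(W_v)\,P_vF_v, \tag{1}$$
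where $w$ is the product of the probabilities of the other examples and the factors $\varphi_a$ with $a\notin S_v$.

**Definition 4.2** (Leakage and switching kernel). Let $r_v=\min\{1,P_vF_v/Q_vF_v\}$, with $r_v=0$ if $Q_vF_v=0$. This is a function of $T_v$. For $v\notin U$, the *leakage* of $v$ at $U$ is
$$L(v,U)=\mu_U(1-r_v).$$
The *switching kernel* $K_v$ acts on states as follows. With probability $1-r_v$ it halts. Otherwise it keeps $W_v$ and redraws $Y_v$ with probabilities proportional to $P_v(z_v)\prod_{a\in S_v}\varphi_a$.

We regard $K_v$ as a sub-probability kernel, so that halting is a loss of mass.

**Lemma 4.3.**

1. If $v\notin U$, then $\mu_UK_v\le\mu_{U\cup\{v\}}$.
2. If $S_u\cap S_v=\varnothing$, then $K_u$ leaves $T_v$ unchanged, and $K_uK_v=K_vK_u$.

*Proof.* By (1), the marginal of $W_v$ under $\mu_UK_v$ is $w\min\{P_vF_v,Q_vF_v\}$, which is at most $\mu_{U\cup\{v\}}(W_v)$. The conditional law of $Y_v$ given $W_v$ is the same under both measures. This proves the first claim.

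For the second, $K_u$ reads only $T_u$ and overwrites only $Y_u$. No variable in $Y_u$ involves a party of $S_v$, so $Y_u$ is disjoint from $Y_v$ and $T_v$. The same holds with $u$ and $v$ exchanged. ∎

Suppose $A\subseteq V$ is linearly ordered. For $v\in A$, let $\mathrm{past}_A(v)$ be the set of vertices $u\ne v$ from which an increasing path in $H[A]$ leads to $v$.

*Example* (Cycle). Let $G$ be a cycle whose length is divisible by three. Colour it periodically with three colours and order the vertices by colour. Each past then has at most five elements, although a vertex may have almost $n$ predecessors.

The next lemma shows that each party needs to be charged only for its past.

**Lemma 4.4** (Interchange). Let $A,B\subseteq V$ be disjoint, with $A$ linearly ordered. Let $g$ be a $[0,1]$-valued function of the state that involves no variable of $\bigcup_{v\in A}Y_v$. Then
$$|\mu_{B\cup A}\,g-\mu_B\,g|\le\sum_{v\in A}L\big(v,\,B\cup\mathrm{past}_A(v)\big).$$

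*Proof.* Draw a state from $\mu_B$ and apply the kernels $K_v$, $v\in A$, in order. Let $\eta$ be the probability of halting. By Lemma 4.3, the surviving measure is at most $\mu_{B\cup A}$. The kernels do not change $g$, so $\mu_{B\cup A}g\ge\mu_Bg-\eta$. The same inequality for $1-g$ gives $|\mu_{B\cup A}g-\mu_Bg|\le\eta$.

It remains to bound the probability $\eta_v$ of halting at $v$. Let $C=\mathrm{past}_A(v)$, and let $R$ be the set of the other predecessors of $v$. A vertex of $R$ is adjacent in $H$ neither to $v$ nor to any later vertex of $C$, since otherwise it would belong to $C$.

By Lemma 4.3 we may therefore move all the kernels of $R$ after those of $C$. Write $K_C$ and $K_R$ for the ordered products. The kernels of $R$ leave $r_v$ unchanged and can only lose mass, so
$$\eta_v=\mu_BK_CK_R(1-r_v)\le\mu_BK_C(1-r_v)\le\mu_{B\cup C}(1-r_v)=L(v,B\cup C).$$
Summing over $v$ proves the claim. ∎

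The lemma can be applied to leakage itself. Suppose that $v\notin A\cup B$ and $A\cap N(v)=\varnothing$. Then $g=1-r_v$ is admissible, and for any order on $A$,
$$L(v,B\cup A)\le L(v,B)+\sum_{u\in A}L\big(u,\,B\cup\mathrm{past}_A(u)\big). \tag{2}$$

Pasts can be exponentially large in $D$. We now use (2) to shrink them. Put
$$\Gamma=(2D+1)^{\chi}\,(\chi D+1)^{\lceil\chi\ln(\chi D)\rceil}=2^{O(\chi\log^2(2D))}.$$

**Lemma 4.5** (Localisation). There is a list $\mathcal L$ of at most $n\Gamma$ pairs $(v,U)$, with $v\notin U$ and $|U|\le D$, that depends only on $G$ and has the following property. For every protocol, the total variation distance between the laws of the output under $\mu_V$ and $\mu_\varnothing$ is at most $\sum_{(v,U)\in\mathcal L}L(v,U)$.

*Proof.* Fix a proper colouring $c:V\to\{1,\dots,\chi\}$ of $H$, and order $V$ by colour. The messages of the analyst lie in no $Y_v$. Lemma 4.4 therefore bounds the distance by $\sum_vL(v,\mathrm{past}_V(v))$. We expand these $n$ terms in two stages. Every choice made below depends only on $G$.

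*Stage 1: sets of size at most $\chi D$.* Define
$$n_v=1+\sum_{u\in\mathrm{past}_V(v)}n_u .$$
The past of $v$ is the union of the sets $\{u\}\cup\mathrm{past}_V(u)$ over its earlier neighbours $u$ in $H$. The numbers $n_{u'}$ sum to $2n_u-1$ over such a set. Earlier neighbours have smaller colours, so induction gives $n_v\le(2D+1)^{c(v)-1}$.

We claim the following for disjoint $A,B$ and $v\in A$, where $A$ inherits the order of $V$. The term $L(v,B\cup\mathrm{past}_A(v))$ is bounded by a sum of at most $n_v$ terms $L(u,U)$ with $|U|\le|B|+D(c(v)-1)$.

The proof is by induction on $c(v)$. If $c(v)=1$, the past is empty. Otherwise put
$$B'=B\cup(\mathrm{past}_A(v)\cap N(v)),\qquad A'=\mathrm{past}_A(v)\setminus N(v),$$
and apply (2) to $B'$ and $A'$. The first term has $|B'|\le|B|+D$. Each $u\in A'$ lies in $\mathrm{past}_V(v)$ and has $c(u)\le c(v)-1$. By induction it contributes at most $n_u$ terms, whose sets have size at most
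$$|B'|+D(c(u)-1)\le|B|+D(c(v)-1).$$
This proves the claim. Taking $A=V$ and $B=\varnothing$ leaves at most $n(2D+1)^\chi$ terms, all with $|U|\le\chi D$.

*Stage 2: sets of size at most $D$.* Consider a term $L(v,U)$ with $|U|\le D+t\le\chi D$. Put $B=U\cap N(v)$ and $A=U\setminus N(v)$. Let $I$ be a largest colour class of $A$, and reorder $A$ so that $I$ comes last. Since $I$ is independent in $H$, every past in $A$ is contained in $A\setminus I$.

Inequality (2) now replaces the term by at most $\chi D+1$ terms. Their sets have size at most
$$|B|+\Big(1-\frac1\chi\Big)|A|=\Big(1-\frac1\chi\Big)|U|+\frac{|B|}{\chi}\le D+\Big(1-\frac1\chi\Big)t .$$
Start from $t=(\chi-1)D$ and apply this step to all terms $\lceil\chi\ln(\chi D)\rceil$ times. Then $t<1$, so all sets have size at most $D$. The total number of terms is at most $n\Gamma$. ∎

Next we show that under privacy each leakage term is controlled by a statistical query. Define
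$$h_{T_v}(z)=\min\Big\{1,\ \frac{e^{-\varepsilon}F_v(z;T_v)}{Q_vF_v}\Big\},$$
with $h_{T_v}=0$ if $Q_vF_v=0$. Given $T_v$, this function does not depend on $P_v$.

**Lemma 4.6.** If the protocol is $(\varepsilon,\delta)$-TGDP and $v\notin U$, then
$$L(v,U)\le e^\varepsilon\,\mathbb E_{\mu_U}\big|P_vh_{T_v}-Q_vh_{T_v}\big|+\delta .$$

*Proof.* We drop the index $v$ from $F,P,Q,W,T$. Let $F^\circ=\min\{F,e^\varepsilon QF\}=e^\varepsilon(QF)\,h_T$. By (1) and $F^\circ\le F$,
$$L(v,U)=\sum_Ww(W)\,(QF-PF)_+\le\sum_Ww(W)\,Q(F-F^\circ)+\sum_Ww(W)\,|QF^\circ-PF^\circ| .$$
The last sum equals $e^\varepsilon\,\mathbb E_{\mu_U}|Qh_T-Ph_T|$.

For the first sum, fix all examples other than $z_v$, and let $p(W\mid z)$ be the law of $W$ when $z_v=z$. Averaging Definition 3.1 over $z'\sim Q$ gives
$$\sum_W\Big(p(W\mid z)-e^\varepsilon\sum_{z'}Q(z')\,p(W\mid z')\Big)_+\le\delta .$$
The first sum is the average of this expression over $z\sim Q$ and the other examples. ∎

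Together, these lemmas bound an arbitrary interactive protocol by a single random query. Put
$$\Lambda=e^\varepsilon\,2^D\,n\Gamma=e^\varepsilon\, n\,2^{O(\Delta^2\log^2(2\Delta))}.$$

**Theorem 4.7** (Comparison). Let $\Pi$ be an $(\varepsilon,\delta)$-TGDP protocol, and let $Q,P_0$ be distributions on $\mathcal Z$. There is a distribution $\mathcal H$ over statistical queries, determined by $G,\Pi,Q$ and $P_0$, such that every distribution $P\le2P_0$ satisfies
$$\mathrm{TV}\big(\Pi(P),\Pi(Q)\big)\le\Lambda\ \mathbb E_{h\sim\mathcal H}|Ph-Qh|+n\Gamma\delta .$$

*Proof.* Take $P_v=P$ and $Q_v=Q$ for all $v$. Let $\mu_U^0$ be the law of the state when the parties in $U$ draw from $P_0$ and the others draw from $Q$. Then $\mu_U\le2^{|U|}\mu^0_U$ pointwise. For $|U|\le D$, Lemma 4.6 gives
$$L(v,U)\le e^\varepsilon2^D\,\mathbb E_{\mu^0_U}|Ph_{T_v}-Qh_{T_v}|+\delta .$$
To sample from $\mathcal H$, choose $(v,U)$ uniformly from $\mathcal L$, draw a state from $\mu_U^0$, and return $h_{T_v}$. This does not involve $P$. The claim follows from Lemma 4.5. ∎

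We can now state our main result.

**Theorem 4.8** (Simulation). Let $\Pi$ be an $(\varepsilon,\delta)$-TGDP protocol on labelled examples, and let $\mathcal D$ be a known marginal. Let $\beta\in(0,1)$, assume $\delta\le\beta/(2n\Gamma)$, and put $\gamma=\beta/(8\Lambda)$. There is a randomised algorithm that makes $O(\gamma^{-3}\log(1/\gamma))$ statistical queries of tolerance $\gamma/2$ with the following guarantee. For every $f$ and every valid oracle for $P_f$, its output is within total variation distance $2\beta$ of $\Pi(P_f)$.

*Proof.* The algorithm maintains $\hat f:\mathcal X\to[-1,1]$, initially zero. Let $m=\lceil2\gamma^{-1}\ln(1/\gamma)\rceil$. Each iteration proceeds as follows.

1. Put $Q=P_{\hat f}$, and let $\mathcal H$ be given by Theorem 4.7, with $P_0$ having uniform labels. Draw $m$ queries from $\mathcal H$ and submit them.
2. If the answer to some query $h$ differs from $Qh$ by at least $3\gamma/2$, let $s$ be the sign of the answer minus $Qh$, and put $g(x)=(h(x,1)-h(x,-1))/2$. Replace $\hat f$ by $\hat f+s\gamma g$, clipped to $[-1,1]$, and start a new iteration.
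3. Otherwise, simulate $\Pi$ on i.i.d. samples from $Q$ and return its output.

In $L^2(\mathcal D)$ we have $P_fh-Qh=\langle f-\hat f,g\rangle$ and $\|g\|\le1$. At an update, $s\langle f-\hat f,g\rangle\ge\gamma$. Hence $\|f-\hat f\|^2$ decreases by at least $2\gamma^2-\gamma^2=\gamma^2$, and clipping cannot increase it. Its initial value is at most one, so there are at most $2\gamma^{-2}$ iterations. This gives the query bound.

Call $\hat f$ *bad* if $\mathrm{TV}(\Pi(P_f),\Pi(P_{\hat f}))>\beta$. For a bad $\hat f$, Theorem 4.7 gives $\mathbb E|P_fh-Qh|>4\gamma$. Since $|P_fh-Qh|\le1$, a random query has $|P_fh-Qh|\ge2\gamma$ with probability at least $2\gamma$. Any such query forces an update.

An iteration with a bad $\hat f$ therefore stops with probability at most $e^{-2\gamma m}\le\gamma^4$. The final $\hat f$ is bad with probability at most $2\gamma^2\le\beta$, and the claim follows. ∎

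Conversely, any SQ algorithm can be run under LDP, and hence on any trust graph, with a number of parties polynomial in the number of queries and the inverse tolerance (Kasiviswanathan et al., 2011). For constant $\varepsilon$, $\delta=0$ and $\Delta=O(\sqrt{\log n}/\log\log n)$, we have $\Lambda=\mathrm{poly}(n)$. On these graphs TGDP, LDP and SQ learning with a known marginal are thus polynomially equivalent.

## 5 Consequences and Tightness

**Parities and Selection:** Let $\psi_1,\dots,\psi_M:\mathcal Z\to\{\pm1\}$ be orthonormal and of mean zero under $Q$, and put $P^{(j)}=(1+\psi_j)Q$. The task is to identify $j$. Two standard problems have this form, both with $Q$ uniform.

- For parities, $\mathcal Z=\mathbb F_2^d\times\{\pm1\}$, $M=2^d$ and $\psi_s(x,y)=y(-1)^{\langle s,x\rangle}$. Any hypothesis with error below $1/4$ identifies $s$.
- For selection, $\mathcal Z=\{\pm1\}^M$ and $\psi_j(z)=z_j$.

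**Corollary 5.1.** For uniformly random $j$, an $(\varepsilon,\delta)$-TGDP protocol identifies $j$ with probability at most
$$\frac1M+\frac{\Lambda}{\sqrt M}+n\Gamma\delta .$$
In particular, let $M=2^d$, $\varepsilon\le1$ and $\delta\le1/(6n\Gamma)$. There is an absolute constant $c>0$ such that, for all large $d$, success probability $2/3$ requires $n\ge2^{d/3}$ on every graph with $\Delta\le c\sqrt d/\log d$.

*Proof.* Apply Theorem 4.7 with $P_0=Q$. For every query $h$, Bessel's inequality gives
$$\frac1M\sum_j|P^{(j)}h-Qh|=\frac1M\sum_j|\langle\psi_j,h\rangle|\le M^{-1/2}.$$
Under $Q$ the output is independent of $j$, so it is correct with probability at most $1/M$. For the last claim, $\Lambda\le n\,2^{d/7}$ when $c$ is small enough. ∎

**Matching Protocols:** A clique of $H$ can act as a curator, even if no party is trusted by all its members.

**Proposition 5.2.** Let $\varepsilon\le1$. There is an absolute constant $C$ such that, if $\omega\ge Cd/\varepsilon$, an $(\varepsilon,0)$-TGDP protocol solves both problems above for $M=2^d$ with probability $2/3$. For constant $\varepsilon$, this holds on a graph with $n=O(d)$ and $\Delta=O(\sqrt d)$.

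The proof is in Appendix A.1. Parities require $2^{\Omega(d)}$ statistical queries or tolerance $2^{-\Omega(d)}$ (Kearns, 1998; Blum et al., 1994). The factor $2^{O(\Delta^2\log^2\Delta)}$ in Theorem 4.8 therefore cannot be replaced by $2^{o(\Delta^2)}$.

**Individual Graphs:** A particular graph may be much weaker than its degree suggests. For parities we can replace $\Delta^2$ by $\chi$.

**Theorem 5.3.** Suppose an $(\varepsilon,\delta)$-TGDP protocol with $\delta\le1/(6n)$ identifies a uniformly random parity on $d$ bits with probability $2/3$. Then
$$d\le\chi\,(k+1)+2,\qquad\text{where } k=\lceil2\log_2(3ne^\varepsilon)\rceil .$$

*Proof.* Write labels additively, so that $P^{(s)}$ is uniform on a subspace of $\mathbb F_2^{d+1}$. Let $I_1,\dots,I_\chi$ be the colour classes of $H$. For each $i$, draw fresh examples $e_{i,0},\dots,e_{i,k}$ from $P^{(s)}$. Let $\hat P_i$ be the empirical distribution of the $2^k$ points
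$$e_{i,0}+\sum_{l=1}^kb_l\,e_{i,l},\qquad b\in\mathbb F_2^k .$$
Given $s$, these points are pairwise independent with law $P^{(s)}$. Hence every fixed query $h$ satisfies $\mathbb E|\hat P_ih-P^{(s)}h|\le2^{-k/2}/2$.

We switch the classes one after another, so that the parties of $I_i$ sample from $\hat P_i$ instead of $P^{(s)}$. For the $i$th switch, condition on $s$ and $\hat P_1,\dots,\hat P_i$. Let the $Q_v$ be the laws before the switch, and let $P_v=\hat P_i$ on $I_i$.

Apply Lemma 4.4 with $A=I_i$ and $B=\varnothing$. All pasts are empty, so the success probability changes by at most $\sum_{v\in I_i}L(v,\varnothing)$. The law of the query in Lemma 4.6 under $\mu_\varnothing$ does not depend on $\hat P_i$. Averaging over $\hat P_i$ thus bounds each term by $e^\varepsilon2^{-k/2}/2+\delta$. In total, the switches reduce the success probability by at most
$$n\big(e^\varepsilon2^{-k/2}/2+\delta\big)\le1/3 .$$

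After the last switch, the output depends on $s$ only through $\chi(k+1)$ examples. These leave at least $2^{d-\chi(k+1)}$ equally likely values of $s$. Therefore $2^{\chi(k+1)-d}\ge1/3$. ∎

For $\varepsilon=1$ and $\delta=0$, let $d(G)$ be the largest parity dimension that can be learned on $G$. Once $\omega$ exceeds an absolute constant, our results give
$$\Omega(\omega)\le d(G)\le O\big(\min\{\chi\log n,\ \log n+\Delta^2\log^2(2\Delta)\}\big).$$

Suppose $G$ has a vertex order in which each vertex has at most $\kappa$ earlier neighbours. In the same order, a vertex has at most $\kappa\Delta$ earlier $H$-neighbours that are earlier $G$-neighbours or are reached through one. It has at most $(\kappa-1)\Delta$ more that are reached through a later $G$-neighbour. Hence $\chi\le2\kappa\Delta$. On trees, planar graphs and all other graphs of bounded degeneracy, $d(G)$ lies between $\Omega(\Delta)$ and $O(\Delta\log n)$.

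## 6 Discussion

We have determined, up to logarithmic factors in the exponent, how far a trust graph of degree $\Delta$ can go beyond statistical queries. The examples that can jointly steer a query number about $\Delta^2$, the size of a ball of radius two. Connectivity, expansion and unlimited interaction do not raise this by more than logarithmic factors. As a result, learning parities with polynomially many parties requires some party to have a number of trusted neighbours polynomial in the dimension.

Our bounds are tight in terms of the degree, but not for every graph: $\chi$ can be nearly quadratic in $\omega$, and we do not know which of them governs $d(G)$. The factor $\log^2\Delta$ may be an artefact of Stage 2 of Lemma 4.5. The simulation is efficient in queries but not necessarily in running time, and for approximate DP it requires $\delta=O(1/(n\Gamma))$.

## References

- A. Beimel, A. Korolova, K. Nissim, O. Sheffet, and U. Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. *ITC*, 2020.
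- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 2003.
- M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.
- A. Cheu and C. Yan. Necessary conditions in multi-server differential privacy. *ITCS*, 2023.
- J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.
- C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
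- V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
- V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017.
- B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang. Differential privacy on trust graphs. arXiv:2410.12045, 2024.
- O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- M. A. Heikkilä. On using secure aggregation in differentially private federated learning with multiple local steps. *TMLR*, 2025. arXiv:2407.19286.
- M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology*, 2000.
- S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.
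- H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.
- L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

## A Appendix

### A.1 Proof of Proposition 5.2

We use the following theorem of Hirt & Maurer (2000). Suppose the parties have pairwise private channels, and consider a family of coalitions no two of which cover all the parties. Then every function on a finite domain can be computed with perfect security against passive corruption of any coalition in the family.

Let $I$ be a clique of $H$ of size $\omega$, and fix a rational $b\in[e^{\varepsilon/3},e^{\varepsilon/2}]$. Consider the exponential mechanism that outputs $j$ with probability proportional to $b^{-\mathrm{err}(j)}$, where $\mathrm{err}(j)=|\{v\in I:\psi_j(z_v)=-1\}|$. This mechanism is $\varepsilon$-DP.

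The correct index has no errors. Under $P^{(j)}$, every other $\psi_{j'}$ has mean zero. The expected total weight of the wrong indices is therefore at most $2^d((1+b^{-1})/2)^{\omega}$. This is below $1/3$ when $\omega\ge Cd/\varepsilon$, and it bounds the failure probability.

All output probabilities are rational and there are finitely many inputs. The mechanism can thus be written as a deterministic function of $(z_v)_{v\in I}$ and a uniform seed in some $\mathbb Z_q$. Let each $v\in I$ contribute a uniform $\rho_v\in\mathbb Z_q$, and take their sum as the seed.

No two of the coalitions $(V\cup\{0\})\setminus S_v$, $v\in I$, cover all the parties, because the sets $S_v$ intersect pairwise. The function can therefore be computed securely against all of them. The view of the adversary of $v\in I$ can be simulated from its own inputs and the output. Since $\rho_v$ is uniform and independent of those inputs, this view is a post-processing of the $\varepsilon$-DP mechanism. The examples of parties outside $I$ are never used.

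For the last claim, take the graph on $\{1,\dots,k\}^2$ in which two vertices are adjacent when they share a coordinate. This graph is also used by Ghazi et al. (2024). It has $\Delta=2k-2$, and any two closed neighbourhoods meet, so $\omega=n=k^2$. Choose $k=\lceil\sqrt{Cd/\varepsilon}\rceil$. ∎

### A.2 Loosening Assumptions

The proofs in Section 4 and of Theorem 5.3 use only that $v\in S_v$ and $0\notin S_v$. In terms of $D$ and $\chi$, they hold for any family of trusted sets, with $H$ their intersection graph. This includes directed trust and the robust model of Ghazi et al. (2024).

Theorem 4.7 holds for $P\le bP_0$ with any $b\ge1$, if $2^D$ is replaced by $b^D$.

The marginal in Theorem 4.8 cannot be taken to be unknown, even when $\Delta=1$. On a perfect matching, each pair can privately help to answer a statistical query on two examples. Feldman & Ghazi (2017) give a class that can be learned distribution-independently from such queries, but requires exponentially more ordinary ones.
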